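\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathcal E}
\newcommand{\T}{\mathcal T}
\newcommand{\hil}{\mathcal H}
\newcommand{\ep}{\varepsilon}
\newcommand{\ol}{\overline}
\newcommand{\kb}[2]{|\mathsf{#1}\rangle\langle\mathsf{#2}|}

\begin{document}

\title{The regularized sandwiched R\'enyi divergence of finite-range Gibbs states on a spin chain is smooth, but can be nowhere analytic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The strong converse exponent for discriminating the Gibbs states of two translation-invariant finite-range interactions on a quantum spin chain is a Legendre-type transform of their regularized sandwiched R\'enyi divergences. We determine how regular these divergences are. At all positive temperatures and all orders $\alpha>0$, the divergence on an open chain of $n$ sites is affine in $n$ up to an exponentially small error, and its slope is of Gevrey class $2$, jointly in $\alpha$ and the interactions. In contrast with the free energy, it need not be analytic. We give a three-parameter family of nearest-neighbour examples in which, for almost all parameters, the regularized divergence belongs to no smaller Gevrey class on any interval of orders. The strong converse exponent is then nowhere analytic outside the ranges of rates where it is affine. Moreover, for every non-integer $\alpha>0$ and almost every pair of nearest-neighbour interactions of four-level spins, the high-temperature series of the regularized divergence has radius of convergence zero.
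\end{abstract}

\section{Introduction}

Suppose that $n$ quantum spins are in one of two known states, $\rho_n$ (the null hypothesis) or $\sigma_n$ (the alternative), and that we have to tell which by a measurement. A test $0\le T_n\le I$ accepts the null hypothesis with probability $\Tr\rho_nT_n$ when it is true, and $\Tr\sigma_nT_n$ when it is false. If the second probability is forced to decay too fast, the first one decays as well. The trade-off is described by the \emph{strong converse exponent}
\[
sc(r):=\inf\Big\{\limsup_n-\tfrac1n\log\Tr\rho_nT_n:\ \limsup_n\tfrac1n\log\Tr\sigma_nT_n\le-r\Big\}.
\]
For i.i.d.\ states it was expressed in \cite{MO1} by the sandwiched R\'enyi divergences \cite{MDSFT,WWY}
\[
D^*_\alpha(\rho_n\|\sigma_n):=\frac{\psi_n(\alpha)}{\alpha-1},\qquad
\psi_n(\alpha):=\log\Tr\Big(\sigma_n^{\frac{1-\alpha}{2\alpha}}\rho_n\sigma_n^{\frac{1-\alpha}{2\alpha}}\Big)^\alpha ,
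\]
where $D_1^*$ is the relative entropy. With $\ol\psi:=\lim_n\psi_n/n$ and $\ol D_\alpha:=\lim_nD_\alpha^*(\rho_n\|\sigma_n)/n$, the formula is
\begin{equation}\label{sc}
sc(r)=\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\big[r-\ol D_\alpha\big].
\end{equation}

Mosonyi and Ogawa \cite{MO2} extended \eqref{sc} to correlated states in two ways. One requires differentiability of $\ol\psi$, together with a mild condition on the spectrum of $\sigma_n$. It applies to irreducible Markov chains and to fermionic quasi-free states with symbols bounded away from $0$ and $1$; see \cite{MM} for a recent extension. In these examples $\ol\psi$ can be computed, and it is analytic. The other requires a factorization property, which holds for the Gibbs states of finite-range interactions on a spin chain \cite{HMO}. That argument gives the existence of $\ol\psi$, but does not address its regularity.

It is natural to expect analyticity for Gibbs states too. For classical interactions, $\ol\psi$ is the logarithm of the Perron eigenvalue of a transfer matrix. For quantum interactions, transfer operators give analyticity of the free energy \cite{Araki} and of the cumulant generating functions of local observables \cite{Ogata}. However, $\psi_n$ contains a non-integer power of a product of non-commuting exponentials, which these methods do not cover.

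Here we show that the expectation is false, and find the optimal Gevrey class that replaces it. Recall that a smooth function is of \emph{Gevrey class} $G^\nu$, $\nu\ge1$, if its derivatives of order $k$ are bounded by $C^{k+1}k!^\nu$ on each compact set. Thus $G^1$ is the class of real-analytic functions. Spins are finite-dimensional throughout, and Gibbs states are taken at positive temperature with open boundary conditions. Our results are the following.

\begin{enumerate}
\item For any two translation-invariant finite-range interactions and any $\alpha>0$,
\begin{equation}\label{expansion}
D_\alpha^*(\rho_n\|\sigma_n)=n\ol D_\alpha+b_\alpha+O(e^{-\gamma n})
\end{equation}
for some $b_\alpha$ and $\gamma>0$. Moreover, $\ol D_\alpha$ is of class $G^2$ jointly in $\alpha$ and the interactions (Theorem \ref{thm:smooth}). The case $\alpha=1/2$ concerns the fidelity per site.
\item There is an explicit three-parameter family, with $\rho$ a nearest-neighbour Gibbs state of eight-level spins and $\sigma$ a product state, for which this is optimal everywhere. For almost all parameters, $\alpha\mapsto\ol D_\alpha$ is not of class $G^\nu$ on any subinterval of $(0,\infty)$, for any $\nu<2$ (Theorem \ref{thm:nowhere}). The same holds for $sc$ between $\ol D_1$ and the rate above which it is affine (Corollary \ref{cor:sc}).
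\item Non-analyticity is not confined to specially designed models. For every non-integer $\alpha>0$ and almost every pair of nearest-neighbour interactions of four-level spins, the high-temperature series of $\ol D_\alpha$ diverges (Theorem \ref{thm:highT}).
\end{enumerate}

In particular, $e^{\ol\psi(\alpha)}$ is in general not a simple isolated eigenvalue of any analytic family of transfer operators. The second and third results hold outside null sets, and we do not exhibit individual parameter values for them.

The mechanism is as follows. We write $\ol\psi$ as a sum of contributions from intervals of length $\ell$. Each is exponentially small in $\ell$ and analytic in a complex neighbourhood of width of order $1/\ell$, which gives the class $G^2$. In the examples, resonances make the contributions vary on the scale $1/\ell$ near a dense set of rational orders. This resembles Griffiths singularities \cite{Griffiths}, although there is no disorder here.

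Closest to the first result are the decay of the mutual information \cite{BCP} and of the conditional mutual information \cite{Kuwahara} in Gibbs chains, and the approximate factorization of the purity \cite{ACGRS}. These concern a Gibbs state of a local Hamiltonian and its marginals. Our difficulty is that we have no locality estimate for the logarithm of the sandwiched operator to start from. We borrow two ideas from finite element theory, Fortin's criterion \cite{Fortin} and D\"orfler's error reduction \cite{Dorfler}, and we use the weight argument of Combes and Thomas \cite{CT}. Potential theory was used to prove divergence for almost all parameters by P\'erez-Marco \cite{PM}, in small divisor problems, and we follow that idea.

The paper is organized as follows. Section \ref{sec:prel} contains notation and the known estimates that we need. In Section \ref{sec:smooth} we prove that fractional powers of the sandwiched operator are local in an $L^2$ sense, and deduce the first result. In Section \ref{sec:model} we introduce and analyse the example, and in Section \ref{sec:cons} we derive the second and third results. Two general lemmas are proved in the Appendices.

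\section{Preliminaries}\label{sec:prel}

\subsection{Gibbs states}

Fix a finite-dimensional Hilbert space $\hil$ and a range $R$. An \emph{interaction} $\Phi$ consists of self-adjoint operators $\Phi_j$ on $\hil^{\otimes j}$, $j\le R$. Let $H_n^\Phi$ be the sum of all their translates that fit into $[1,n]$, and let $\omega_n^\Phi:=e^{-H_n^\Phi}/\Tr e^{-H_n^\Phi}$. The temperature is absorbed into $\Phi$. For $z>0$ put
\[
Z_n(\Phi,\Psi,z):=\Tr\big(e^{H_n^\Psi/2}e^{H_n^\Phi}e^{H_n^\Psi/2}\big)^z,\qquad P:=\lim_n\tfrac1n\log Z_n .
\]
For $\rho=\omega^\Phi$ and $\sigma=\omega^\Psi$ we have
\begin{equation}\label{psiP}
\ol\psi(\alpha)=P\big(-\Phi,\tfrac{\alpha-1}{\alpha}\Psi,\alpha\big)-\alpha\,p(\Phi)+(\alpha-1)\,p(\Psi),
\end{equation}
where $p(\Phi):=P(-\Phi,0,1)$ is the pressure. The function $\beta\mapsto p(\beta\Phi)$ is analytic \cite{Araki}. By \cite[Sections III-C and V-A]{MO2}, formula \eqref{sc} holds for these states and can be written as
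\begin{equation}\label{legendre}
sc(r)=\sup_{0<s<1}\{sr-\phi(s)\},\qquad \phi(s):=(1-s)\,\ol\psi\Big(\frac1{1-s}\Big),
\end{equation}
with $\phi$ convex.

\subsection{Cutting the chain}

We write $\A_X$ for the operators supported in $X\subseteq[1,n]$, $\|\cdot\|_2$ for the Hilbert--Schmidt norm, and $\tr$ for the normalized trace. A \emph{chain} is an operator $M=e^{K/2}e^He^{K/2}$ on $\hil^{\otimes n}$, where $H$ and $K$ are sums of uniformly bounded self-adjoint terms, one for each interval of at most $R$ sites. Translation invariance is not assumed. Bond $r$ joins the sites $r$ and $r+1$. For a set $S$ of bonds, $M_S$ is the chain obtained by \emph{cutting} them, that is, by deleting all terms of $H$ and $K$ that cross them. It is a tensor product over the resulting intervals.

Constants $C,\gamma>0$ may change from line to line. In Sections \ref{sec:prel} and \ref{sec:smooth} they depend only on $\dim\hil$, $R$, the bound on the terms, and a bound on the real parts of the exponents that occur.

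We use Araki's estimates \cite[Section 4]{Araki}; see \cite[Section 3]{BCP} for a version without translation invariance. Let $a$ be supported in an interval $X$, let $|\zeta|\le1$, and let $H^{[k]}$ be the sum of the terms of $H$ within distance $k$ of $X$. Then, for every $\kappa>0$,
\begin{equation}\label{araki}
\|e^{\zeta H}ae^{-\zeta H}\|\le C^{|X|}\|a\|,\qquad
\|e^{\zeta H}ae^{-\zeta H}-e^{\zeta H^{[k]}}ae^{-\zeta H^{[k]}}\|\le C_\kappa C^{|X|}e^{-\kappa k}\|a\| .
\end{equation}

\begin{lemma}\label{lem:cut}
Let $M$ be a chain, and let $S,S',S''$ be sets of boundedly many bonds.
\begin{enumerate}
\item[(i)] $\|M_{S''}^{-\eta}M_S^{\zeta}M_{S'}^{-\zeta}M_{S''}^{\eta}\|\le C$ for $\zeta,\eta$ in any fixed vertical strip.
\item[(ii)] If further bonds, at distance at least $k$ from $S\cup S'$, are cut in both factors, then $M_SM_{S'}^{-1}$ changes by at most $C_\kappa e^{-\kappa k}$, for every $\kappa$.
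\item[(iii)] If $a$ acts on $R$ consecutive sites and $|\zeta|,|\eta|\le1$, then $\|e^{\zeta H}e^{\eta K}ae^{-\eta K}e^{-\zeta H}\|\le C\|a\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a bond $r$. For an operator $a$ built from $H$, $K$ and local operators at $r$, let $a^{[k]}$ be built in the same way from the terms within distance $k$ of $r$. Call $a$ \emph{anchored} if $\|a\|\le C$ and $\|a-a^{[k]}\|\le C_\kappa e^{-\kappa k}$ for all $\kappa$. Products of anchored operators are anchored. Applying \eqref{araki} to the differences $a^{[j]}-a^{[j-1]}$ shows that conjugation by $e^{\zeta H}$, $e^{\zeta K}$ or their cut versions preserves this property. This gives (iii).

Let $H_r$ be $H$ cut at $r$. By the Dyson series, $e^{\zeta H}e^{-\zeta H_r}$ and its inverse are anchored, and likewise for $K$. If $Y$ is a product of such exponentials and $Y_r$ is its cut version, then
\[
(e^{\zeta H}Y)(e^{\zeta H_r}Y_r)^{-1}=\big[e^{\zeta H}YY_r^{-1}e^{-\zeta H}\big]\,e^{\zeta H}e^{-\zeta H_r}.
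\]
By induction, $M^mM_r^{-m}$ and its inverse are anchored for each $m\in\mathbb Z$. The three-lines theorem then bounds $M^\zeta M_r^{-\zeta}$ and its inverse in strips. Cutting one bond at a time gives (ii), and (i) for $\eta=0$. For general $\eta$, the operator in (i) equals $(M_{S''}^{-\eta}M_S^\eta)(M_S^{\zeta-\eta}M_{S'}^{\eta-\zeta})(M_{S'}^{-\eta}M_{S''}^\eta)$.
\end{proof}

By (i), for fixed real $a,v$ the norms $x\mapsto\|M_S^axM_{S'}^v\|_2$ are uniformly equivalent for different $S,S'$. Left and right multiplication by operators of the form $M_S^\zeta M_{S'}^{-\zeta}$ is bounded in each of them. We use these facts without further mention.

\subsection{Two analytic tools}

Suppose that $Y$ is invertible, $\|B\|\le C$ and $\re B>0$. The eigenvalues of $Y^*BY$ lie in the right half-plane, so that $\Tr(Y^*BY)^z$ is holomorphic in $(B,z)$. Weyl's majorant theorem \cite[Section II.3]{Bhatia}, applied to $BYY^*$, gives
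\begin{equation}\label{weyl}
|\Tr(Y^*BY)^z|\le e^{\pi|\im z|/2}\,C^{\re z}\Tr(Y^*Y)^{\re z},\qquad \re z>0 .
\end{equation}

Let $\Omega\subset\mathbb C^d$ be a bounded domain, let $\Omega'\subset\Omega$ be compact, and let $E\subseteq\Omega\cap\mathbb R^d$ have positive Lebesgue measure. Then $E$ is not pluripolar, and the two-constants theorem \cite[Section 4.5]{Klimek} gives $\vartheta\in(0,1)$ such that
\begin{equation}\label{two}
\sup_{\Omega'}|f|\le\big(\sup_E|f|\big)^{\vartheta}\big(\sup_\Omega|f|\big)^{1-\vartheta}
\end{equation}
for every holomorphic $f$ on $\Omega$.

\section{Smoothness of the regularized R\'enyi divergences}\label{sec:smooth}

\subsection{Locality of fractional powers}

Let $M$ be a chain and $W\subsetneq[1,n]$ an interval. Let $X_k$ be the set of sites within distance $k$ of $[1,n]\setminus W$, and put $V_k:=\A_{X_k}$. Let $\partial_k$ be the set of bonds, at most two, between $X_k$ and its complement. A superscript $(k)$ means that $\partial_k$ is cut in addition in every factor of an expression. A \emph{cocycle} is a product of at most three operators $M_S^\zeta M_{S'}^{-\zeta}$ with $S,S'\subseteq\partial_0$ and $\zeta$ real. For a cocycle $u$ we have $u^{(k)}\in V_k$. Put $\|x\|_{(z)}:=\|xM^{z/2}\|_2$.

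\begin{prop}\label{prop:local}
Let $z\ge0$, and assume that $z=0$ or that $W$ contains an endpoint of $[1,n]$. Then, for every cocycle $u$, all $j,k\ge0$ and all $x\in V_j$,
\begin{equation}\label{local}
\|(u-u^{(j+k)})x\|_{(z)}+\|x(u-u^{(j+k)})\|_{(z)}\le Ce^{-\gamma k}\|x\|_{(z)} .
\end{equation}
\end{prop}

\begin{proof}
For $S,S'\subseteq\partial_0$ put $N:=M_{S'}$ and
\[
\Delta x=\Delta_{S,S'}x:=M_SxN^{-1},\qquad \Delta_kx:=M_S^{(k)}x(N^{(k)})^{-1}.
\]
These maps are positive definite for the equivalent inner products $\Tr x^*yN^z$ and $\Tr x^*y(N^{(k)})^z$, respectively. We have $\Delta_kV_k=V_k$, because $M_S^{(k)}$ and $N^{(k)}$ have the same tensor factor outside $X_k$. We apply Lemma \ref{lem:galerkin} with the first inner product.

\emph{Step 1: hypotheses (a) and (b).} Hypothesis (a) follows from Lemma \ref{lem:cut}(i). For $x\in V_j$ we have
\[
\Delta x=a(\Delta_jx)b,\qquad \Delta_{j+k}x=a^{(j+k)}(\Delta_jx)b^{(j+k)},
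\]
with $a:=M_S(M_S^{(j)})^{-1}$ and $b:=N^{(j)}N^{-1}$. The functions $M_S^{-\eta}(a-a^{(j+k)})M_S^\eta$ and $N^{-\eta}(b-b^{(j+k)})N^\eta$ are bounded in strips. On the imaginary axis they are at most $C_\kappa e^{-\kappa k}$ for all $\kappa$, by Lemma \ref{lem:cut}(ii). By the three-lines theorem they are at most $Ce^{-2k}$ at $\eta=1/2$ and $\eta=(z+1)/2$. Since $\|\Delta^{-1/2}y\|=\|M_S^{-1/2}yN^{(z+1)/2}\|_2$ and $\|\Delta^{-1/2}\Delta_jx\|\le C\|\Delta^{1/2}x\|$, this gives (b).

\emph{Step 2: hypothesis (c), for all $S,S'$, implies \eqref{local}.} Call a map $A$ \emph{local}, with approximants $A_k$, if $A$ and the $A_k$ are uniformly bounded, $A_kV_k\subseteq V_k$, and $\|(A-A_{j+k})x\|\le Ce^{-\gamma k}\|x\|$ for $x\in V_j$. Products of local maps are local, since with $i:=j+\lfloor k/2\rfloor$,
\[
AB-A_{j+k}B_{j+k}=A_{j+k}(B-B_{j+k})+(A-A_{j+k})(B-B_i)+(A-A_{j+k})B_i .
\]
Let $u(\zeta):=M_S^\zeta M_{S'}^{-\zeta}$. Left and right multiplication by $u(it)$ are the maps $\Delta_{S,S'}^{it}\Delta_{S',S'}^{-it}$ and $\Delta_{S,S'}^{it}\Delta_{S,S}^{-it}$. Hence Lemma \ref{lem:galerkin} gives \eqref{local} for $u(it)$, with an extra factor $e^{\pi|t|}$. The three-lines theorem for $e^{\zeta^2}(u(\zeta)-u(\zeta)^{(j+k)})$ extends \eqref{local} to real $\zeta$. Taking products extends it to all cocycles.

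\emph{Step 3: hypothesis (c) for $z=0$.} Let $w'$ be the normalized partial trace of $w$ outside $X_k$. The map $w\mapsto w'$ is the orthogonal projection onto $V_k$, and it commutes with $\Delta_k$. By (a), it satisfies (c) with $c=0$. The Proposition is thus proved for $z=0$.

\emph{Step 4: hypothesis (c) for $z>0$.} By reflection we may assume that $X_k=[1,p]$. Let $c=2l+1$, with $l$ to be chosen. If $p+c\ge n$, take $w'=w$. Otherwise let $A:=[1,p]$, $B:=(p,p+c]$ and $D:=(p+c,n]$. Cutting $N$ gives
\[
N_1:=N_{AB}\otimes N_D,\qquad N_0:=N_A\otimes N_B\otimes N_D .
\]
Let $\varphi_B,\varphi_D$ be the states with densities proportional to $N_B^z,N_D^z$, and put
\[
\E:=\mathrm{id}_A\otimes\varphi_B\otimes\varphi_D,\qquad \E':=\mathrm{id}_A\otimes\tr_B\otimes\,\varphi_D,\qquad
q:=\E'(N_0^zN_1^{-z}N^zN_0^{-z}).
\]
The trace on $B$ allows us to invert $q$ by means of the case $z=0$. For real $v$ we have $N_A^{-v}qN_A^v=\E'(u)$, where
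\[
u:=(N_0^{z-v}N_1^{v-z})(N_1^{-v}N^v)(N^{z-v}N_0^{v-z})
\]
is a cocycle for the chain $N$ and the interval $B$. Let a tilde denote cutting both bonds at the middle site of $B$. The case $z=0$ gives $\|(u-\tilde u)x\|_2\le Ce^{-\gamma l}\|x\|_2$ for all $x\in\A_{A\cup D}$. This says that $\tr_B|u-\tilde u|^2\le C^2e^{-2\gamma l}$, and hence $\|\E'(u-\tilde u)\|\le Ce^{-\gamma l}$.

Up to the middle site $\tilde N$ agrees with $\tilde N_1$, and beyond it $\tilde N_0$ agrees with $\tilde N_1$. Therefore $\tilde u=\tilde N_1^{-v}\tilde N^z\tilde N_1^{v-z}$, and this operator is supported beyond the middle site. There the state $\tr\otimes\,\varphi_D$ is invariant under conjugation by powers of $\tilde N_1$. Thus $\E'(\tilde u)$ is the scalar $\E'(\tilde N_1^{-z/2}\tilde N^z\tilde N_1^{-z/2})\ge1/C$, with $C$ independent of $l$. We can therefore fix $l$ so large that $q$ is invertible and
\begin{equation}\label{qinv}
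\|N_A^{-v}q^{-1}N_A^v\|\le C\qquad\text{for }v=z/2\text{ and }v=(z-1)/2 .
\end{equation}

Now define
\[
w':=(\tr N_B^z)\,\E(wN^zN_0^{-z})\,q^{-1}N_B^{-z}\,N_0^zN_1^{-z}\in\A_{A\cup B}=V_{k+c}.
\]
Since $(\tr N_B^z)\,\E(N_B^{-z}y)=\E'(y)$ for all $y$, we get $\E(w'N^zN_0^{-z})=\E(wN^zN_0^{-z})$. This is equivalent to $w-w'\perp V_k$. The two norms in (c) are $\|M_S^axN^v\|_2$ with $(a,v)=(0,\frac z2)$ and $(\frac12,\frac{z-1}2)$. Cut both ends of $B$ in them. As $2a+2v=z$, the map $\E$ is an orthogonal projection for the resulting equivalent norms. The right multiplications in the definition of $w'$ are bounded by \eqref{qinv}, by Lemma \ref{lem:cut}(i), and because $|B|$ is fixed. This proves (c).
\end{proof}

\subsection{Decay of correlations}

\begin{lemma}\label{lem:cluster}
Let $M$ be a chain, $z>0$, and let $\varphi$ be the state with density $M^z/\Tr M^z$. For $a\in\A_{[1,r-k]}$ and $b\in\A_{(r,n]}$,
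\[
|\varphi(ab)-\varphi(a)\varphi(b)|\le Ce^{-\gamma k}\|a\|\,\|b\| .
\]
\end{lemma}

\begin{proof}
We use the inner product $\varphi(x^*y)$ and its norm $\|\cdot\|_\varphi$. Let $P_r$ and $Q_r$ be the orthogonal projections onto $\A_{[1,r]}$ and $\A_{(r,n]}$. Put $\Theta_r:=\sum_{i=1}^r(1-Q_i)$. Its spectral subspace $\{\Theta_r\le j\}$ is $\A_{(r-j,n]}$.

Lemma \ref{lem:cut}(i) gives $C^{-1}M_r^z\le M^z\le CM_r^z$. Hence $\varphi=(1-\kappa)\varphi_{[1,r]}\otimes\varphi_{(r,n]}+\kappa\varphi'$, with a constant $\kappa<1$ and a state $\varphi'$ that has the same two marginals as $\varphi$. The Cauchy--Schwarz inequality for $\varphi'$ yields
\begin{equation}\label{angle}
\|P_rQ_rx\|_\varphi\le\kappa\|x\|_\varphi\qquad\text{if }\varphi(x)=0 .
\end{equation}

Let $\E$ be the orthogonal projection onto $\A_{[1,r]}$ for the inner product $\Tr x^*yM_r^z$. It evaluates a state on $(r,n]$, so it preserves each $\A_{(r-j,n]}$, $j\ge0$. Its adjoint with respect to $\varphi$ is $G^{-1}\E G$, where $Gx:=xM^zM_r^{-z}$. Apply Proposition \ref{prop:local} with $W=[1,r]$. It shows that $A:=\E\E^*$ maps unit vectors of $\{\Theta_r\le j\}$ to within $Ce^{-\gamma k}$ of $\{\Theta_r\le j+k\}$. As $A$ is self-adjoint, its blocks between the eigenspaces of $\Theta_r$ decay exponentially on both sides of the diagonal. So $\|e^{\ep\Theta_r}Ae^{-\ep\Theta_r}-A\|\le C\ep$ for small $\ep$. Since $\E$ is idempotent, $A$ has no spectrum in $(0,1)$, and $1-P_r$ is the projection onto its kernel. The Riesz integral over the circle of radius $1/2$ gives
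\begin{equation}\label{weight}
\|e^{\ep\Theta_r}P_re^{-\ep\Theta_r}\|\le3
\end{equation}
for a fixed small $\ep>0$ and all $r$.

We may assume that $\varphi(b)=0$. For an integer $l$, put $b_0:=b$ and $b_j:=P_{r-jl}b_{j-1}=P_{r-jl}b$. Let $p_j:=\|b_j\|_\varphi$ and $q_j:=\|e^{\ep\Theta_{r-jl}}b_j\|_\varphi$, so that $q_0=p_0$. For every $i$, we have $\Theta_i=0$ on the range of $Q_i$, and $\Theta_{i+l}=\Theta_i+l$ on its orthogonal complement. Split $b_j$ accordingly, with $i=r-(j+1)l$. Then \eqref{angle} and \eqref{weight} give
\[
p_{j+1}\le\kappa p_j+e^{-\ep l}q_j,\qquad q_{j+1}\le3(p_j+e^{-\ep l}q_j).
\]
For a large fixed $l$, the quantity $p_j+\frac{1-\kappa}6q_j$ therefore contracts by the factor $\frac{1+\kappa}2$ at each step. Finally, $|\varphi(ab)|\le\|a\|p_j$ whenever $jl\le k$.
\end{proof}

\subsection{The finite-size expansion and the Gevrey bound}

\begin{thm}\label{thm:smooth}
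For translation-invariant interactions $\Phi,\Psi$ of range $R$ and for $z>0$, the limit $P(\Phi,\Psi,z)$ exists and is of class $G^2$. There is a smooth function $b(\Phi,\Psi,z)$ such that
\[
\log Z_n=nP+b+O(e^{-\gamma n})
\]
uniformly on compact sets, and the same holds for each derivative. Consequently, for $\rho=\omega^\Phi$ and $\sigma=\omega^\Psi$, the expansion \eqref{expansion} holds for every $\alpha>0$, and $\ol\psi(\alpha)$ and $\ol D_\alpha$ are of class $G^2$ in $(\alpha,\Phi,\Psi)$.
\end{thm}

\begin{proof}
Let $M$ be the chain with $Z_n=\Tr M^z$. Put $M_L:=M_{\{1\}}$, $M_R:=M_{\{n-1\}}$ and $M_{LR}:=M_{\{1,n-1\}}$. Let $\varphi$ have density proportional to $M_{LR}^z$, and consider
\[
u:=M^zM_L^{-z},\qquad u_1:=M_R^zM_{LR}^{-z},\qquad u_2:=M_L^zM_{LR}^{-z}.
\]
Then
\[
\varphi(uu_2)=\frac{Z_n}{Z_1^2Z_{n-2}},\qquad \varphi(u_1)=\varphi(u_2)=\frac{Z_{n-1}}{Z_1Z_{n-2}}\ge\frac1C .
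\]
Let $k:=\lfloor n/4\rfloor$. Cutting the bond $k+1$ turns both $u$ and $u_1$ into the same element of $\A_{[1,k+1]}$. Cutting the bond $n-1-k$ turns $u_2$ into an element of $\A_{[n-k,n]}$. By Proposition \ref{prop:local} with $x=I$, these changes and their adjoints are exponentially small in $\|\cdot\|_\varphi$. Lemma \ref{lem:cluster} now gives $\varphi(uu_2)=\varphi(u_1)\varphi(u_2)+O(e^{-\gamma n})$, that is,
\begin{equation}\label{dn}
d_n:=\log\frac{Z_nZ_{n-2}}{Z_{n-1}^2}=O(e^{-\gamma n}).
\end{equation}
Hence $P=\log(Z_2/Z_1)+\sum_{n\ge3}d_n$ exists, and a second summation gives the expansion of $\log Z_n$.

Next, add to $(\Phi,\Psi,z)$ a complex perturbation of size at most $\ep/n$. Write the perturbed $M$ as $Y^*BY$, with the unperturbed $Y:=e^{H/2}e^{K/2}$. The Dyson series and Lemma \ref{lem:cut}(iii) give $\|B-I\|\le C\ep$. By \eqref{weyl} and $\|\log M\|\le Cn$, the perturbed $Z_n$ is holomorphic and at most $C$ times the unperturbed one in modulus. After decreasing $\ep$, the Schwarz lemma puts their ratio within $1/2$ of $1$.

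Thus $d_n$ is holomorphic and bounded on a ball of radius $\ep/n$, and \eqref{dn} holds at the real points of this ball. Applying \eqref{two} after rescaling, we get $|d_n|\le Ce^{-\gamma n}$ on the ball of half the radius. By Cauchy's estimates, the derivatives of $d_n$ of order $k$ are at most $Ck!(Cn)^ke^{-\gamma n}$. Their sum over $n$ is at most $C^{k+1}k!^2$. The last assertion follows from \eqref{psiP}, its analogue for finite $n$, and $\psi_n(1)=0$.
\end{proof}

\begin{rem}
Theorem \ref{thm:smooth} shows that Gibbs chains also satisfy the differentiability condition of \cite{MO2}, so that both approaches of that paper apply to them. By \eqref{legendre} and the inverse function theorem in Gevrey classes \cite{Komatsu}, $sc$ is of class $G^2$ near every rate $\phi'(s)$ with $0<s<1$ and $\phi''(s)>0$. Also, for fixed $\alpha$ and interactions, \eqref{expansion} determines $\ol D_\alpha$ to precision $\ep$ from two chains of length $O(\log\frac1\ep)$, that is, from matrices of size polynomial in $1/\ep$.
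\end{rem}

\section{A model with dense resonances}\label{sec:model}

\subsection{Definition and renewal structure}

Let $\hil=\mathbb C^4\otimes\mathbb C^2$, with basis labelled by a letter in $\{\mathsf L,\mathsf R,\mathsf a,\mathsf b\}$ and a sign $\tau=\pm$. We call $\mathsf a$ and $\mathsf b$ \emph{heads}. Define one-site and two-site operators
\begin{align*}
\mathsf n^\pm&:=(\kb LL+\kb bb)\otimes|\pm\rangle\langle\pm|, & \mathsf f&:=\kb ab+\kb ba,\\
\mathsf v&:=\kb{La}{bR}+\kb{bR}{La}, & \mathsf c&:=(I-\kb LL)\otimes(I-\kb RR),
\end{align*}
where $\mathsf f,\mathsf v,\mathsf c$ act trivially on the signs. By alternating $\mathsf f$ and $\mathsf v$, a head moves to the right and converts $\mathsf R$ into $\mathsf L$. For $h\ge0$, $g\in(-1,1)$ and $J\in\mathbb R$, let
\begin{gather}
H:=\sum_{i=1}^nh(\mathsf n_i^--\mathsf n_i^+)+\sum_{i=1}^{n-1}\big[\log(I+g\mathsf v_{i,i+1})-J\mathsf c_{i,i+1}\big],\nonumber\\
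\rho_n\propto e^H,\qquad \sigma_n\propto\big(e^{-h\mathsf n^+-g\mathsf f}\big)^{\otimes n}.\label{states}
\end{gather}
The translates of $\mathsf n^\pm,\mathsf v,\mathsf c$ commute with each other, and those of $\mathsf f$ commute with those of $\mathsf c$.

We study $M=e^{K/2}e^He^{K/2}$ with
\[
K:=\sum_{i=1}^n(k_+\mathsf n_i^++k_-\mathsf n_i^-+sg\,\mathsf f_i),
\]
where $k_\pm$, $s$ and $z$ are analytic functions of a variable $y$ near a point $y_0$. There are two cases.
\begin{enumerate}
\item[(A)] $h>0$, $z=y$, $s=(y-1)/y$, $k_+=sh$, $k_-=0$, and $y_0=p/p'>0$ in lowest terms, with $p'$ even.
\item[(B)] $h=0$, $z>0$ is a non-integer constant, $s=1$, $k_\pm=y$, and $y_0=0$.
\end{enumerate}
Write $P(y,g,J):=\lim_n\frac1n\log\Tr M^z$. In case (A), it differs from the function $\ol\psi(y)$ of the states \eqref{states} by an affine function of $y$. Case (B) will be used for the high-temperature series. Put
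\[
\delta_\pm:=k_\pm\mp h,\qquad a_L:=e^{z\delta_+}+e^{z\delta_-},\qquad a_R:=2,\qquad x_c(y):=1/\max\{a_L,a_R\}.
\]

A \emph{block} is a word $\mathsf L^i\mathsf a\mathsf R^j$ or $\mathsf L^i\mathsf b\mathsf R^j$ with $i,j\ge0$, or a word $\mathsf L^i\mathsf R^j$ with $i,j\ge1$. Its signs are arbitrary. The blocks of length $\ell$ span an invariant subspace of $M$ on $\ell$ sites, on which every $\mathsf c_{i,i+1}$ vanishes. Let $Y_\ell(y,g)$ be the trace of $M^z$ on this subspace, and let
\[
F(y,g,x):=\sum_{\ell\ge1}Y_\ell(y,g)x^\ell .
\]
Blocks without a head are eigenvectors of $M$, with eigenvalues independent of $g$. For fixed signs $\tau_1,\dots,\tau_\ell$, let $e_{2j-1}$ and $e_{2j}$ be the blocks with head $\mathsf a$ and $\mathsf b$, respectively, at site $j$. They form a path, whose link $(e_i,e_{i+1})$ is given by $\mathsf f$ for odd $i$ and by $\mathsf v$ for even $i$. At $g=0$, both $e_{2j}$ and $e_{2j+1}$ have the eigenvalue $e^{\mu_j}$, where
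\[
\mu_j:=\delta_{\tau_1}+\dots+\delta_{\tau_j}.
\]

\begin{lemma}\label{lem:renewal}
The number $e^{-P(y,g,J)}$ is the unique $x\in(0,x_c(y))$ with $F(y,g,x)=e^{zJ}$. Given $0<g_1<1$ and $0<x_1<x_c(y_0)$, there is a connected complex neighbourhood $U$ of $[-g_1,g_1]$ such that $F$ is smooth in real $y$ near $y_0$, holomorphic in $(g,x)\in U\times\{|x|<x_1\}$, and satisfies $|\partial_y^kF|\le C^{k+1}k!^2$ there.
\end{lemma}

\begin{proof}
Let $H_0,K_0,M_0$ be the values of $H,K,M$ at $g=0$. On the span of $e_1,\dots,e_{2\ell}$,
\[
M_0^{-1/2}MM_0^{-1/2}=G\Big(I+g\sum_i\mathsf v_{i,i+1}\Big)G^{T},\qquad G:=e^{-H_0/2}e^{-K_0/2}e^{K/2}e^{H_0/2}.
\]
Each factor on the right is a direct sum of invertible matrices of size at most two, taken from a finite family that is analytic in $(y,g)$. For real parameters the product thus lies between $1/C$ and $C$, uniformly in $\ell$ and the signs. Since $x_c^{-\ell}\le Y_\ell(y,0)\le3\ell x_c^{-\ell}$, it follows that $F$ increases from $0$ to $\infty$ on $(0,x_c)$.

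Now let $y_1$ be real and near $y_0$, and let $|y-y_1|\le\ep/\ell$ and $g\in U$. Then $M_0(y)M_0(y_1)^{-1}=I+O(\ep)$. For small $\ep$ and $U$, \eqref{weyl} applies with $Y=M_0(y_1)^{1/2}$. So $Y_\ell$ is holomorphic there, and bounded by $C\ell x_c(y_1)^{-\ell}$. Cauchy's estimates and summation over $\ell$ give the second assertion.

Finally, the bonds with $\mathsf c=1$ are conserved, and $\mathsf v$ vanishes on them. Splitting a word at these bonds writes it uniquely as a possibly empty string $\mathsf R^j$, followed by blocks, followed by a possibly empty string $\mathsf L^i$. Every such concatenation occurs, and the number of these bonds differs from the number of blocks by at most one. Up to a bounded factor, $\Tr M^z$ is therefore the coefficient of $x^n$ in
\[
\big[(1-a_Rx)(1-e^{-zJ}F)(1-a_Lx)\big]^{-1}.
\]
The radius of convergence of this series is the solution of $F=e^{zJ}$, which proves the first assertion.
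\end{proof}

\subsection{Long excursions of the head}

Let $D_m(y)$ be the coefficient of $x^{m+1}g^{4m-2}$ in $(1-a_Lx)(1-a_Rx)F$. Put $\kappa_\pm:=2s\sinh(k_\pm/2)/k_\pm$, read as $s$ if $k_\pm=0$. These numbers are non-zero at $y_0$. Near $y_0$ we can write $\kappa_\pm^2=Ae^{B\delta_\pm}$ with real-analytic $A>0$ and $B$. Indeed, $\delta_+\ne\delta_-$ in case (A), and $B=0$ works in case (B).

\begin{lemma}\label{lem:coefficient}
Let $w(u):=(2\cosh\frac u2)^{-4}$. For all large $m$,
\begin{equation}\label{Dm}
D_m(y)=-\frac{2z\sin\pi z}{\pi}A^{m-1}S_m(y),\qquad
S_m(y):=\sum_{\tau\in\{\pm\}^m}\int_{\mathbb R}\chi\prod_{j=1}^mw(u-\mu_j)\,du,
\end{equation}
where $\chi:=e^{zu+B(\mu_m-\mu_1)}(1+e^{\mu_1-u})(1+e^{\mu_m-u})$.
\end{lemma}

\begin{proof}
Give the link $(e_i,e_{i+1})$ its own coupling $g_i$. If $g_i=0$, then $M$ splits into a direct sum, and changing the sign of $g_i$ is a unitary conjugation. Hence each Taylor monomial of $\Tr M^z$ involves the links of an interval, each to an even power. Each site to the left of the head positions in this interval contributes a factor $a_L$, and each site to the right a factor $a_R$. These sites are removed by the multiplication by $(1-a_Lx)(1-a_Rx)$, after which the blocks without a head contribute only $a_La_Rx^2$. So for $m\ge2$, $D_m$ is the coefficient of $g_2^2g_3^2\cdots g_{2m}^2$ for a block of $m+1$ sites, summed over the signs. The last sign gives a factor $2$.

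For $0<z<1$,
\begin{equation}\label{mellin}
\Tr M^z=\frac{z\sin\pi z}\pi\int_0^\infty\lambda^{z-1}\log\det(I+M/\lambda)\,d\lambda .
\end{equation}
Set $g_1=g_{2m+1}=0$ and restrict to $e_2,\dots,e_{2m+1}$. Up to a factor independent of the $g_i$, the determinant is that of the tridiagonal matrix $e^{-H_0/2}(\lambda e^{-K}+e^H)e^{-H_0/2}$. Put $t_j:=\lambda e^{-\mu_j}$. The diagonal entries at $e_{2j}$ and $e_{2j+1}$ are $1+t_j$, up to terms quadratic in the odd couplings. The entry on link $2j$ is $g_{2j}$. The entry on link $2j+1$ is $-g_{2j+1}\kappa_{\tau_{j+1}}\sqrt{t_jt_{j+1}}$, up to higher orders.

Expand $\log\det$ into closed walks. The couplings $g_2$ and $g_{2m}$ occur only off the diagonal, so a contributing walk runs from one end of the path to the other and back. It uses every link exactly twice, and no higher-order correction contributes. The coefficient is therefore
\[
-\prod_{j=2}^m\kappa_{\tau_j}^2\cdot(1+t_1^{-1})(1+t_m^{-1})\prod_{j=1}^m\frac{t_j^2}{(1+t_j)^4}.
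\]
Insert this into \eqref{mellin} and put $\lambda=e^u$. With $z$ regarded as an independent variable, both sides of the resulting identity are analytic for $0<\re z<2m$. This proves \eqref{Dm}.
\end{proof}

The integrand in \eqref{Dm} is positive. It describes a walk with steps $\delta_\pm$ in a confining potential centred at $u$. At $y_0$ the walk stays on a lattice, which can be placed optimally relative to $u$. A change of $y$ of order $1/m$ destroys this alignment.

\begin{lemma}\label{lem:spike}
In case (B), and in case (A) for all but countably many $h$,
\begin{equation}\label{spike}
\limsup_m S_m(y_0)^{1/m}>\limsup_m\ \sup_{1/4\le\zeta\le1/2}S_m(y_0+\zeta/m)^{1/m}.
\end{equation}
\end{lemma}

\begin{proof}
Evaluate $\delta_\pm$ at $y_0$, and let $\Gamma\subset\mathbb R$ be the group that they generate. On $c_0(\Gamma)$ define
\[
(\T_uf)(\xi):=w(u-\xi)\,[f(\xi+\delta_+)+f(\xi+\delta_-)],
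\]
and let $\lambda(u)$ be its spectral radius. In case (B), $\Gamma=\{0\}$ and $\lambda=2w$.

In case (A), put $q:=p+p'$, which is odd, $\theta:=p'/q$ and $L:=hq/p$. Then $\delta_+=-L\theta$, $\delta_-=L(1-\theta)$ and $\Gamma=(L/q)\mathbb Z$. The operator $\T_u$ is compact, positive and irreducible, and $\lambda(u)>0$ because closed walks exist. By \cite[Theorem V.5.2]{Schaefer}, $\lambda(u)$ is an algebraically simple eigenvalue with strictly positive left and right eigenvectors. It is periodic in $u$. Identifying $\Gamma$ with $\mathbb Z$, we see that it is real-analytic in $(u,h)$ \cite{Kato}.

We claim that $\lambda$ is non-constant in $u$ for all but countably many $h$. Let $d(\eta):=\frac1q\sum_{j=0}^{q-1}\operatorname{dist}(\eta+j/q,\mathbb Z)$. After $j$ steps, a walk from $\xi$ is in $\xi-Lj\theta+L\mathbb Z$. Its mean distance from $L\eta$ over $q$ consecutive steps is thus at least $Ld(\eta)$. The walk $L(\lfloor\eta+j\theta+\frac12\rfloor-j\theta)$ attains this bound. Since $e^{-2|u|}/16\le w(u)\le e^{-2|u|}$, we get
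\[
\log\lambda(L\eta)=-2Ld(\eta)+O(1)\qquad(h\to\infty).
\]
Now $d(0)=\frac14(1-q^{-2})$ and $d(\frac12)=\frac12-d(0)$ are different. So the analytic function $h\mapsto\lambda(0)-\lambda(L/2)$ is not identically zero, which proves the claim. We exclude its zeros.

Let $\Lambda:=\max\lambda=\lambda(u_*)$. For a lower bound on $S_m(y_0)$, keep only the walks with $\mu_m=\mu_1$ and the range $|u-\mu_1-u_*|\le1/m$. As $|w'/w|\le2$, this gives $S_m(y_0)\ge(Cm)^{-1}(\T_{u_*}^{m-1})_{00}$. The generating function of these matrix elements has a pole at $1/\Lambda$, because the eigenvectors are strictly positive. So the left side of \eqref{spike} is at least $\Lambda$.

At $y=y_0+\zeta/m$ we have $\mu_j=\mu_j(y_0)+\ep_j$. In case (B), $\ep_j=j\zeta/m$. In case (A), $\ep_j$ is the change of $\delta_+$ times the number of signs $+$ among the first $j$. This number is $j(1-\theta)-\mu_j(y_0)/L$. In both cases there is thus a constant $c_0>0$ such that
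\[
\ep_j=c_0j\zeta/m+O\big((1+|\mu_j(y_0)|)/m\big).
\]
Put $u_j:=u-c_0j\zeta/m$. Since $|\mu_j(y_0)|\le|u_j-\mu_j(y_0)|+|u|+C$, we obtain
\[
w(u-\mu_j)\le e^{C(1+|u|)/m}\,w(u_j-\mu_j(y_0))^{1-C/m}.
\]
The product over $j$ of the first factors is at most $e^{C(1+|u|)}$, and $\chi\le Ce^{C|u|+C|u-\mu_m|}$. For a large fixed $j_0$, the first and last $j_0$ factors $w(u-\mu_j)$ absorb both of these and leave $Ce^{-|u|}$. Hence
\[
S_m(y_0+\zeta/m)\le C\sup_u\Big\|\prod_{j_0<j\le m-j_0}\T^{(m)}_{u_j}\Big\|,
\]
where $\T_u^{(m)}$ is defined with $w^{1-C/m}$ in place of $w$.

Given $\ep>0$, there is $k$ such that $\|\T_u^k\|\le(\lambda(u)+\ep)^k$ for all $u$. This is trivial in case (B), and follows from periodicity and the continuity of the resolvent in case (A). Moreover, $\T^{(m)}_u\to\T_u$ in norm uniformly in $u$, and $\T_u$ is uniformly continuous in $u$. For large $m$, the product of $k$ consecutive factors starting at $u_j$ therefore has norm at most $(\lambda(u_j)+2\ep)^k$. By the inequality of arithmetic and geometric means, and letting $\ep\to0$, the right side of \eqref{spike} is at most
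\[
\sup_{u}\ \sup_{1/4\le\zeta\le1/2}\int_0^1\lambda(u-c_0\zeta t)\,dt .
\]
This supremum is attained. It is smaller than $\Lambda$, because $\lambda$ is analytic and non-constant.
\end{proof}

\subsection{Divergence of the Taylor series}

\begin{prop}\label{prop:diverge}
Assume \eqref{spike}. Then, for almost every $(g,J)\in(-1,1)\times\mathbb R$, there are no $C$ and $\nu<2$ such that $|\partial_y^kP(y_0,g,J)|\le C^{k+1}k!^\nu$ for all $k$.
\end{prop}

\begin{proof}
Otherwise the bound holds, with fixed $C$ and $\nu\in[1,2)$, on a set $E$ of positive measure. Let $(g_0,J_0)$ be a density point of $E$, and let $x_0:=e^{-P(y_0,g_0,J_0)}$. We consider Taylor series in $y-y_0$, and use the notion of order from Appendix \ref{app:gevrey}.

By Lemma \ref{lem:renewal}, $z^{-1}\log F$ has order $2$ at $(g_0,x_0)$, and its inverse in the last variable is $e^{-P}$. By Lemma \ref{lem:series}, $P$ has order $2$ at $(g_0,J_0)$. Applying \eqref{two} to each Taylor coefficient, we see that $P$ has order less than $2$ there. By Lemma \ref{lem:series} again, $F$ has order less than $2$ at $(g_0,x_0)$. A second application of \eqref{two}, in the domain $U\times\{|x|<x_1\}$ with $g_1>|g_0|$ and $x_1>x_0$, shows that $F$ has some order $\nu\in[1,2)$ at $(0,0)$.

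By Cauchy's estimates in $(g,x)$, the $k$th Taylor coefficient of $D_m$ at $y_0$ is at most $C^{m+k}k!^{\nu-1}$. The same holds for $S_m$. Indeed, $z(y_0)$ is not an integer, so the reciprocal of the prefactor in \eqref{Dm} is bounded by $C^m$ on a fixed disc.

Let $f_m(\zeta):=S_m(y_0+\zeta/m)$. Choose $\ep\in(0,1)$ so small that $|\im\mu_j|\le1$ on the rectangle $\Omega:=\{|\re\zeta|<1,\ |\im\zeta|<\ep\}$, for all large $m$. By \eqref{Dm}, $f_m$ is holomorphic and bounded by $C^m$ on $\Omega$. Its $k$th Taylor coefficient is at most $C^m(Ck^{\nu-1}/m)^k$. Choose $\delta>0$ with $(1+\delta)(\nu-1)<1$, and let $p_m$ be the Taylor polynomial of $f_m$ of degree $\lfloor m^{1+\delta}\rfloor$. Then
\[
|p_m|\le2C^m\quad\text{on a disc }|\zeta|\le R_m,\quad\text{where }R_m\to\infty .
\]
On $|\zeta|\le\ep/2$ we have $|f_m-p_m|\le C^m2^{-m^{1+\delta}}$. By \eqref{two} in $\Omega$, it follows that $\sup_{[0,1/2]}|f_m-p_m|^{1/m}\to0$.

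Let $\eta_m$ be the harmonic measure of the circle $|\zeta|=R_m$, seen from $0$, in the disc slit along $[\frac14,\frac12]$. Then $\eta_m\to0$, and by the subharmonicity of $\log|p_m|$,
\[
|p_m(0)|\le\big(\sup_{[1/4,1/2]}|p_m|\big)^{1-\eta_m}(2C^m)^{\eta_m}.
\]
Taking $m$th roots contradicts \eqref{spike}.
\end{proof}

\section{Failure of analyticity}\label{sec:cons}

\subsection{The strong converse exponent}

\begin{thm}\label{thm:nowhere}
For all $h>0$ outside a countable set, and almost all $(g,J)\in(-1,1)\times\mathbb R$, the states \eqref{states} satisfy
\[
\limsup_{k\to\infty}\frac{\log|\ol\psi^{(k)}(\alpha)|}{k\log k}=2
\]
at every rational $\alpha>0$ whose reduced denominator is even. In particular, $\ol\psi$ and $\alpha\mapsto\ol D_\alpha$ are of class $G^2$ on $(0,\infty)$, but not of class $G^\nu$ on any open subinterval for any $\nu<2$.
\end{thm}

\begin{proof}
The upper bound is Theorem \ref{thm:smooth}. The lower bound follows from Lemma \ref{lem:spike} and Proposition \ref{prop:diverge} in case (A), applied to each of the countably many $y_0$. These points are dense in $(0,\infty)$.
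\end{proof}

Put $r_{\max}:=\lim_{s\nearrow1}\phi'(s)$. By \eqref{legendre}, $sc$ vanishes for $r\le\phi'(0)=\ol D_1$ and is affine for $r\ge r_{\max}$.

\begin{cor}\label{cor:sc}
For the parameters of Theorem \ref{thm:nowhere}, we have $\ol D_1<r_{\max}$, and $sc$ is not of class $G^\nu$ on any open subinterval of $(\ol D_1,r_{\max})$ for any $\nu<2$. In particular, it is nowhere analytic there.
\end{cor}

\begin{proof}
The function $\phi$ is smooth and convex, and by Theorem \ref{thm:nowhere} it is not affine on any interval. So $\phi'$ is an increasing bijection from $(0,1)$ onto $(\ol D_1,r_{\max})$, and its inverse is $sc'$. Suppose that $sc$ is of class $G^\nu$, $\nu<2$, on a subinterval. Then $sc''>0$ on a smaller one. By the inverse function theorem in $G^\nu$ \cite{Komatsu}, $\phi'$ is of class $G^\nu$ on some interval, and so is $\ol\psi$. This contradicts Theorem \ref{thm:nowhere}.
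\end{proof}

\begin{rem}
The parameters can be taken arbitrarily small, so both states can have arbitrarily weak interactions. By Lemma \ref{lem:cut}(i) with $K=0$, the restriction of the infinite-volume Gibbs state to $n$ sites lies between $C^{-1}\omega_n^\Phi$ and $C\omega_n^\Phi$. Replacing the local Gibbs states by these restrictions therefore leaves $sc$ unchanged, and Corollary \ref{cor:sc} holds for them too.
\end{rem}

\subsection{High-temperature expansions}

By Theorem \ref{thm:smooth}, the regularized divergence of $\omega^{\beta\Phi}$ and $\omega^{\beta\Psi}$ is a smooth function of $\beta\in\mathbb R$.

\begin{thm}\label{thm:highT}
Let $\hil=\mathbb C^4$ and $R=2$, and let $\alpha>0$ be non-integer. For Lebesgue-almost every pair $(\Phi,\Psi)$, the Taylor series of $\beta\mapsto\ol D_\alpha(\omega^{\beta\Phi}\|\omega^{\beta\Psi})$ at $\beta=0$ has radius of convergence zero.
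\end{thm}

\begin{proof}
The pressures in \eqref{psiP} are analytic in $\beta$. It is therefore enough to consider $P(\beta v,\alpha)$ for almost every pair $v$ of interactions. Its Taylor series is $\sum_k\pi_k(v)\beta^k$, where $\pi_k$ is a homogeneous polynomial of degree $k$. If the assertion fails, then $|\pi_k|\le C^{k+1}$ for all $k$ on a bounded set of positive measure. Let $m_k$ be the supremum of $|\pi_k|$ on a complex ball about $0$ containing this set. Applying \eqref{two} in the ball of twice the radius gives $m_k\le C^{(k+1)\vartheta}(2^km_k)^{1-\vartheta}$. So $m_k$ grows at most exponentially, and the full Taylor series of $P(\cdot,\alpha)$ at the origin converges.

Consider case (B) with $z=\alpha$. The signs decouple and add $\log2$ to $P$. What remains is a family of nearest-neighbour interactions on $\mathbb C^4$, which is analytic in $(y,g,J)$ and vanishes at the origin. Hence the Taylor series of $P(y,g,J)$ at the origin converges in a polydisc. By Lemma \ref{lem:renewal} and implicit differentiation, each $\partial_y^kP(0,g,J)$ is real-analytic on $(-1,1)\times\mathbb R$. It thus agrees with the sum of its Taylor series at the real points of this polydisc. Consequently $|\partial_y^kP(0,g,J)|\le C^{k+1}k!$ for all $k$ and all $(g,J)$ near $0$, contradicting Proposition \ref{prop:diverge}.
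\end{proof}

\appendix

\section{Approximation of imaginary powers}

Let $V_0\subseteq V_1\subseteq\cdots$ be subspaces of a finite-dimensional Hilbert space, let $\Delta$ be positive definite, and write $|x|:=\|\Delta^{1/2}x\|$. For $k\ge0$, let $\Delta_k$ be an operator with $\Delta_kV_k=V_k$, positive definite for an inner product whose norm is within a factor $C_0\ge1$ of the given one. Hypothesis (c) below is a form of Fortin's criterion \cite{Fortin}.

\begin{lemma}\label{lem:galerkin}
Assume that, for some integer $c\ge0$ and all $j,k\ge0$:
\begin{enumerate}
\item[(a)] $\|\Delta^\theta\Delta_k^{-\theta}\|\le C_0$ and $\|\Delta_k^\theta\Delta^{-\theta}\|\le C_0$ for $\theta=\pm\frac12$;
\item[(b)] $\|\Delta^{-1/2}(\Delta-\Delta_{j+k})x\|\le C_0e^{-2k}|x|$ for $x\in V_j$;
\item[(c)] for each $w$ there is $w'\in V_{k+c}$ with $w-w'\perp V_k$, $\|w'\|\le C_0\|w\|$ and $|w'|\le C_0|w|$.
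\end{enumerate}
Then there are $C,\gamma>0$, depending only on $C_0$ and $c$, such that
\[
\|(\Delta^{it}-\Delta_{j+k}^{it})x\|\le Ce^{\pi|t|-\gamma k}\|x\|,\qquad x\in V_j,\ t\in\mathbb R .
\]
\end{lemma}

\begin{proof}
By shifting the index we may take $j=0$. Fix $\lambda>0$ and put
\[
T:=\lambda+\Delta,\quad T_k:=\lambda+\Delta_k,\quad \|w\|_T:=\|T^{1/2}w\|,\quad y:=T^{-1}x,\quad N(\lambda):=|T_0^{-1}x| .
\]
Let $y_k$ be the $\|\cdot\|_T$-orthogonal projection of $y$ onto $V_k$, and let $e_k:=\|y-y_k\|_T$. Since $T(y-T_0^{-1}x)=(\Delta_0-\Delta)T_0^{-1}x$, hypothesis (b) gives $\|y-T_0^{-1}x\|_T\le C_0N$. As $T_0^{-1}x\in V_0$, both $e_0$ and $|y_0|$ are at most $e_{-1}:=(1+C_0)N$. Also, $|y_i-y_{i-1}|\le e_{i-1}$ for $i\ge1$. Applying (b) to $y_0$ and to these increments gives
\begin{equation}\label{delta}
\delta_{k,l}:=\|\Delta^{-1/2}(\Delta-\Delta_{k+l})y_k\|\le C_0\sum_{i=0}^ke^{-2(k+l-i)}e_{i-1}.
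\end{equation}

Let $w:=y-y_k$ and $m:=l+c$. We have $Tw=(x-T_{k+l}y_k)+f$, where the first term lies in $V_{k+l}$ and $\|T^{-1/2}f\|\le\delta_{k,l}$. By (c), there is $w'\in V_{k+m}$ with $w-w'\perp V_{k+l}$ and $\|w'\|_T\le C_0e_k$. Hence
\[
e_k^2=\langle w',T(y_{k+m}-y_k)\rangle+\langle w-w',f\rangle
\le C_0e_k(e_k^2-e_{k+m}^2)^{1/2}+2C_0e_k\delta_{k,l}.
\]
It follows that $e_{k+m}\le\kappa e_k+2\delta_{k,l}$, with $\kappa:=(1-\frac1{2C_0^2})^{1/2}$. Choose $l\ge1$ such that $2C_0\sum_{i\ge0}e^{-2(l+i)}e^{i+1}\le\frac{1-\kappa}2$, and then $\gamma\in(0,1]$ such that $e^{-\gamma m}\ge\frac{1+\kappa}2$. By \eqref{delta} and induction, $e_k\le e^{-\gamma(k-m)}e_{-1}$ for all $k$. By (a) and \eqref{delta}, the vector $v(\lambda):=\Delta_k^{-1/2}(\Delta-\Delta_k)y$ satisfies
\[
\|v(\lambda)\|\le C(e_k+\delta_{k,0})\le Ce^{-\gamma k}N(\lambda).
\]

Finally,
\[
(\Delta^{it}-\Delta_k^{it})x=\frac{\sin\pi it}\pi\int_0^\infty\lambda^{it}(T_k^{-1}-T^{-1})x\,d\lambda
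=\frac{\sin\pi it}\pi\int_0^\infty\lambda^{it}\,T_k^{-1}\Delta_k^{1/2}v(\lambda)\,d\lambda .
\]
We have $\int_0^\infty\Delta_kT_k^{-2}\,d\lambda=I$. By the Cauchy--Schwarz inequality in the inner product of $\Delta_k$, the last integral has norm at most $C(\int\|v\|^2d\lambda)^{1/2}$. The same identity for $k=0$, together with (a), gives $\int N^2d\lambda\le C\|x\|^2$.
\end{proof}

\section{Gevrey series with parameters}\label{app:gevrey}

Let $\nu\ge1$. A formal series $f=\sum_kf_k(g,x)t^k$ has \emph{order} $\nu$ at a point of $\mathbb C^2$ if, on a common neighbourhood of that point, the $f_k$ are holomorphic and $|f_k|\le C^{k+1}k!^{\nu-1}$.

\begin{lemma}\label{lem:series}
Order $\nu$ is preserved by products, by the exponential, and by the logarithm if $f_0\ne0$. If $f$ has order $\nu$ at $(g_0,x_0)$ and $\partial_xf_0(g_0,x_0)\ne0$, then the formal solution $x=X(t,g,J)$ of $f(t,g,x)=J$ has order $\nu$ at $(g_0,f_0(g_0,x_0))$.
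\end{lemma}

\begin{proof}
The scalar series with finite norm $\sum_k|a_k|\ep^k/k!^{\nu-1}$ form a commutative Banach algebra. A series has order $\nu$ exactly when it is locally a holomorphic function of $(g,x)$ with values in this algebra, for some $\ep>0$. In that case $\|f-f_0\|=O(\ep)$ as $\ep\to0$. This gives the first assertion.

The power series of $f$ in $x-x_0$ can be evaluated at elements $X$ of the algebra that are close to $x_0$. For small $\ep$, and $(g,J)$ near the given point, the map
\[
X\mapsto X-\frac{f(t,g,X)-J}{\partial_xf_0(g_0,x_0)}
\]
is a contraction of a small ball about $x_0$. Its fixed point is holomorphic in $(g,J)$, and it is the formal solution.
\end{proof}

\end{document}
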